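# Deep Network Approximation: The Width–Depth Cost of Replacing ReLU by Sigmoid or Tanh

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lu, and Zhao showed that a ReLU network of width $N$ and depth $L$ can be approximated arbitrarily well by networks of width $3N$ and depth $2L$ with almost any common activation function. They asked whether these factors are optimal. This paper determines the trade-off between the two factors for Sigmoid and Tanh, with no restriction on the weights. At width $(1+\delta)N$, the least depth factor lies between $1/\delta$ and $2\lceil 1/\delta\rceil$ in the supremum norm. In $L^p$ with $p<\infty$, it equals $(1+o(1))/\delta$ as $\delta\to0$. At width $N$ no depth factor suffices, although the factor $2$ suffices for Arctan and Softsign. The reason is that each ReLU costs one extra neuron. To emulate a layer of $N$ ReLUs, the hidden layers must together exceed width $N$ by at least $N$ neurons, and $N+1$ are enough in $L^p$. The lower bound is proved by evaluating networks in the field of transseries.

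## 1 Introduction

Most approximation theorems for deep networks are proved for $\mathrm{ReLU}(x)=\max\{0,x\}$. They carry over to another activation function $\varrho$ if $\varrho$-activated networks of comparable size approximate ReLU networks to any accuracy.

Zhang, Lu, and Zhao (2024) established such a transfer for a large set $\mathscr A$ of activation functions, with (width, depth) scaling factors $(3,2)$. For a subset $\widetilde{\mathscr A}_2$ containing ELU, Softplus, GELU, and SiLU, they obtained $(1,1)$. Sigmoid, Tanh, and Arctan remained at $(3,2)$. They had no matching lower bounds and left optimality open.

The width factor can always be lowered towards $1$ by converting a few neurons at a time, at the expense of depth. We ask whether that expense is necessary. The answer separates activation functions that the set $\mathscr A$ treats alike: it is necessary for Sigmoid and Tanh, and unnecessary for Arctan.

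### 1.1 Definition of the Optimal Depth Factor

A $\varrho$-activated network with hidden widths $N_1,\dots,N_D$ is a map
$$
\phi=\mathcal L_D\circ\varrho\circ\mathcal L_{D-1}\circ\cdots\circ\varrho\circ\mathcal L_0 ,
$$
where $\mathcal L_\ell:\mathbb R^{N_\ell}\to\mathbb R^{N_{\ell+1}}$ is affine, $N_0=d$, $N_{D+1}=n$, and $\varrho$ acts on each coordinate. Let $\mathcal{NN}_\varrho\{W,D;\mathbb R^d\to\mathbb R^n\}$ consist of the networks with at most $D$ hidden layers, each of width at most $W$.

For $p\in[1,\infty]$, call $f$ an *$L^p$-limit* of a class of networks if, for all $A,\varepsilon>0$, some $\phi$ in the class satisfies $\|\phi-f\|_{L^p([-A,A]^d)}<\varepsilon$. For $p=\infty$ we take the supremum over all points and speak of a *uniform limit*.

For $\delta\ge0$, the *optimal depth factor* $\beta_p(\varrho,\delta)$ is the least positive integer $\beta$ such that, for all $N,L,d,n$, every member of $\mathcal{NN}_{\mathrm{ReLU}}\{N,L;\mathbb R^d\to\mathbb R^n\}$ is an $L^p$-limit of
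$$
\mathcal{NN}_\varrho\{\lceil(1+\delta)N\rceil,\ \beta L;\ \mathbb R^d\to\mathbb R^n\}.
$$
It is $\infty$ if there is no such integer. The results quoted above say that $\beta_\infty(\varrho,2)\le2$ on $\mathscr A$ and $\beta_\infty(\varrho,0)=1$ on $\widetilde{\mathscr A}_2$.

### 1.2 Main Results

Let $\mathrm{ReLU}_N:\mathbb R^N\to\mathbb R^N$ apply ReLU to each coordinate. The first theorem determines, to within one neuron, how many extra neurons are needed to emulate this map in $L^p$.

**Theorem 1.** *Let $\varrho\in\{\mathrm{Sigmoid},\mathrm{Tanh}\}$ and $N\ge1$.*

*(i) Suppose that a sequence of $\varrho$-activated networks with fixed hidden widths $N_1,\dots,N_D$ converges to $\mathrm{ReLU}_N$ in measure on $[-1,1]^N$. Then $N_\ell\ge N$ for every $\ell$, and*
$$
\sum_{\ell=1}^D(N_\ell-N)\ \ge\ N .
$$

*(ii) There are widths $N_1,\dots,N_D\in\{N,N+1\}$ with $\sum_\ell(N_\ell-N)=N+1$ such that, for every $p<\infty$, the map $\mathrm{ReLU}_N$ is an $L^p$-limit of $\varrho$-activated networks with these widths.*

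In part (i) the weights may diverge at any rate, and convergence in measure is implied by convergence in any $L^p$. The second theorem gives the trade-off between the scaling factors.

**Theorem 2.** *Let $\varrho\in\{\mathrm{Sigmoid},\mathrm{Tanh}\}$. For every $p\in[1,\infty]$ we have $\beta_p(\varrho,0)=\infty$ and*
$$
\frac1\delta\ \le\ \beta_p(\varrho,\delta)\ \le\ 2\Big\lceil\frac1\delta\Big\rceil\qquad\text{for all }\delta>0 .
$$
*For $p<\infty$ the lower bound is asymptotically exact:*
$$
\lim_{\delta\to0^+}\delta\,\beta_p(\varrho,\delta)=1 .
$$

By Theorem 9 of Zhang et al. (2024), ReLU is a uniform limit of single neurons activated by any $\widetilde\varrho\in\widetilde{\mathscr A}_2$. Hence any widths that emulate a layer of $\widetilde\varrho$ also emulate a layer of ReLU, and Theorem 1 gives the following.

**Corollary 3.** *Let $\widetilde\varrho\in\widetilde{\mathscr A}_2$, for example ELU, Softplus, GELU, or SiLU. If the coordinatewise map $\widetilde\varrho:\mathbb R^N\to\mathbb R^N$ is an $L^p$-limit of Tanh networks with hidden widths $N_1,\dots,N_D$, then $\sum_\ell(N_\ell-N)\ge N$.*

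Section 2 treats other activation functions and reviews earlier work. Section 3 reduces all the theorems to four propositions, which are proved in Sections 4, 5, and 6.

## 2 Further Discussions

### 2.1 Additional Results

The lower bound depends on how fast Sigmoid and Tanh approach their limits. An activation function that approaches its limit like $1/x$ needs no extra width.

**Theorem 4.** *Let $\varrho$ be nondecreasing, and suppose that $x\,(c-\varrho(x))\to\kappa\in(0,\infty)$ as $x\to\infty$ for some $c\in\mathbb R$. Then $\beta_\infty(\varrho,0)\le2$. In particular, the factors $(1,2)$ are valid for Arctan and Softsign.*

The next theorem shows that the order $1/\delta$ is attainable throughout $\mathscr A$. Sigmoid and Tanh are therefore worst cases in this set, up to a constant.

**Theorem 5.** *Let $\varrho\in\mathscr A$ and let $m\ge1$ be an integer. Every member of $\mathcal{NN}_{\mathrm{ReLU}}\{N,L;\mathbb R^d\to\mathbb R^n\}$ is a uniform limit of $\mathcal{NN}_\varrho\{N+2m,\,2\lceil N/m\rceil L;\mathbb R^d\to\mathbb R^n\}$.*

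**Table 1.** Known and new scaling factors.

| Result | $\varrho$ | Norm | Width factor | Optimal depth factor |
|---|---|---|---|---|
| Zhang et al. | $\mathscr A$ | sup | $3$ | at most $2$ |
| Zhang et al. | $\widetilde{\mathscr A}_2$ | sup | $1$ | $1$ |
| Theorem 4 | Arctan, Softsign | sup | $1$ | at most $2$ |
| Theorem 2 | Sigmoid, Tanh | sup or $L^p$ | $1$ | $\infty$ |
| Theorem 2 | Sigmoid, Tanh | sup | $1+\delta$ | between $1/\delta$ and $2\lceil1/\delta\rceil$ |
| Theorem 2 | Sigmoid, Tanh | $L^p$, $p<\infty$ | $1+\delta$ | $(1+o(1))/\delta$ |

Two gaps remain. The leading constant in the supremum norm is only shown to lie between $1$ and $2$, and Theorem 1 does not decide between $N$ and $N+1$. Also, as in Zhang et al. (2024), scaling factors are required to hold for all $N,L,d,n$, and our hard instance has $L=1$ and $d=n=N$. We do not exclude better factors for bounded input dimension, or for $L$ much larger than $1/\delta$.

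### 2.2 Related Work

The closest work is Zhang et al. (2024). We use their principle of replacing an activation function neuron by neuron, and our Tanh construction in Proposition 9 adapts their difference quotients. Other conversions from ReLU to smooth activations let the size grow with the accuracy (Ohn and Kim, 2019; Holstermann, 2023).

Conversions of fixed size exist because sets of networks of fixed size are not closed (Petersen et al., 2021). A lower bound must therefore control all limits, including those created by cancellation among diverging weights. Bioli et al. (2026) analyze such limits for Tanh networks with one hidden layer.

Carrying values on nearly linear neurons while a few others compute is the register method of Kidger and Lyons (2020). Other exchanges of width for depth appear in Vardi et al. (2022) and Stier (2026). The usual lower bounds on width rest on dimension or topology and hold at every depth (Johnson, 2019). Such arguments cannot give Theorem 1, since Tanh networks of width $N\ge2$ and unbounded depth are dense in $L^p([0,1]^N,\mathbb R^N)$ (Shin et al., 2025).

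Our proofs borrow three further ideas.

- Rabin (1972) showed that $N$ analytic sign tests are needed to certify that $N$ numbers are positive. Lemma 13 adapts the parity argument on leading exponents that is known from this subject; see Montaña et al. (1994) and Grigoriev et al. (1997).
- Lemma 12 applies the valuation inequality of Wilkie (1996) and van den Dries et al. (1994).
- Lemma 14 extends the control-theoretic interpolation of Cuchiero et al. (2020) and Cheng et al. (2023) to prescribed Jacobians and to discrete narrow networks.

## 3 Proofs of Theorems in Sections 1 and 2

Since $\tanh x=2\,\mathrm{Sigmoid}(2x)-1$, Sigmoid and Tanh networks with the same widths realize the same maps. We work with Tanh.

### 3.1 Notations

- $\mathbb N=\{0,1,2,\dots\}$, $\mathbf e_1$ is the first unit vector, and $H=\mathbb 1_{[0,\infty)}$ is the step function.
- In a *mixed network*, each hidden neuron is activated by $\tanh$, the identity, or $H$.
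- A mixed network is *smooth* if it does not use $H$.
- A smooth mixed network $\mathbb R^N\to\mathbb R^N$ is *narrow* if all its hidden widths equal $N$.

Composing networks concatenates their lists of widths, and running them in parallel adds the widths.

Uniform limits respect both operations when the limit maps are continuous. To approximate $g\circ f$ on a cube $Q$, approximate $g$ on a cube containing the $1$-neighborhood of $f(Q)$, and use the uniform continuity of $g$ there. The approximants need not be continuous. We use this fact without further mention.

### 3.2 Propositions for Proving Theorems in Sections 1 and 2

**Proposition 6.** *If Tanh networks with hidden widths $N_1,\dots,N_D$ converge to $\mathrm{ReLU}_N$ in measure on $[-1,1]^N$, then all $N_\ell\ge N$ and $\sum_\ell(N_\ell-N)\ge N$.*

The idea is to count exponential scales. A Tanh network tests a sign by saturating a neuron, which creates a scale such as $e^{-Kx_1}$ with $K$ large. Recognizing the positive orthant takes $N$ independent scales. A Tanh network cannot take logarithms, so each scale occupies a neuron, in addition to the $N$ needed for the data, in the last layer where that scale is produced.

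**Proposition 7.** *For $N\ge2$ there is a list of widths, of which $N+1$ equal $N+1$ and the others equal $N$, such that $\mathrm{ReLU}_N$ is a uniform limit of mixed networks with these widths.*

Here the input is shrunk to a tiny displacement from a base point, and the base point records how many positive coordinates have been seen. Each sign test uses one extra neuron. One more neuron merges all the base points at the end.

**Proposition 8.** *For $p<\infty$, every mixed network is an $L^p$-limit of Tanh networks with the same widths. Every smooth mixed network is a uniform limit of such networks.*

**Proposition 9.**

*(i) ReLU is a uniform limit of $\mathcal{NN}_{\mathrm{Tanh}}\{2,2;\mathbb R\to\mathbb R\}$.*

*(ii) For $\varrho$ as in Theorem 4, ReLU is a uniform limit of $\mathcal{NN}_\varrho\{1,2;\mathbb R\to\mathbb R\}$.*

*(iii) For $\varrho\in\mathscr A$, the identity is a uniform limit of $\mathcal{NN}_\varrho\{1,1;\mathbb R\to\mathbb R\}$.*

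### 3.3 Proofs of Theorems 1 and 2 Based on Propositions

*Proof of Theorem 1.* Part (i) is Proposition 6. Part (ii) follows from Propositions 7 and 8 when $N\ge2$, and from Proposition 9(i) when $N=1$. ∎

*Proof of Theorem 2.* Suppose that $\beta=\beta_p(\varrho,\delta)$ is finite, and apply its definition to $\mathrm{ReLU}_N$. Only finitely many lists of widths are allowed, so one of them occurs along a convergent sequence. Proposition 6 gives $N\le\beta\lceil\delta N\rceil$. This is impossible for $\delta=0$. For $\delta>0$, letting $N\to\infty$ gives $\beta\ge1/\delta$.

For the upper bounds put $m=\lceil\delta N\rceil$ and $q=\lceil1/\delta\rceil$. The available width is $N+m$, and $mq\ge N$. Split each ReLU layer into at most $m$ groups of at most $q$ neurons, and give each group one extra neuron. The groups run in parallel, padded to equal depth by identity neurons. By Proposition 8, it remains to bound the depth at which $\mathrm{ReLU}_{q'}$, for $q'\le q$, is a uniform limit of mixed networks of width $q'+1$. For $p=\infty$ these networks must be smooth.

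Apply Proposition 9(i) to one coordinate at a time, carrying the others on identity neurons. This takes depth $2q'$ and proves $\beta_p\le2q$ for all $p\in[1,\infty]$.

Now let $p<\infty$. Fix $k\ge2$, and let $D_k$ be the depth given by Proposition 7 in dimension $k$. Write $q'=gk+r$ with $0\le r<k$. If $g<D_k$, the preceding construction has depth at most $2kD_k$.

Otherwise, form $g$ blocks of $k$ coordinates and apply Proposition 7 to each block. Place the $i$-th wide layer of block $b$ at depth
$$
D_k+(i-1)g+b,\qquad 1\le i\le k+1,\quad 1\le b\le g .
$$
These depths are distinct, so one extra neuron serves all the blocks. Consecutive wide layers of a block are separated by $g-1\ge D_k-1$ layers. This leaves room for the block's other layers, padded by identities.

All blocks finish within depth $(k+1)g+2D_k$, and the remaining $r$ coordinates take $2r$ more layers. Combining the two cases,
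$$
\beta_p(\varrho,\delta)\le(1+1/k)\lceil1/\delta\rceil+2kD_k+2k .
$$
Multiply by $\delta$, let $\delta\to0^+$, and then let $k\to\infty$. ∎

### 3.4 Proofs of Theorems in Section 2.1 Based on Propositions

*Proof of Theorem 4.* Replace each ReLU neuron by the network in Proposition 9(ii). Arctan and $\mathrm{Softsign}(x)=x/(1+|x|)$ satisfy the hypothesis with $\kappa=1$. ∎

*Proof of Theorem 5.* By Theorem 1 of Zhang et al. (2024), ReLU is a uniform limit of $\mathcal{NN}_\varrho\{3,2;\mathbb R\to\mathbb R\}$. Split each layer into at most $m$ groups of at most $\lceil N/m\rceil$ neurons. In each group convert one neuron at a time, carrying the others by Proposition 9(iii). Each group uses two extra neurons and at most $2\lceil N/m\rceil$ layers. ∎

## 4 Proof of Proposition 6

We replace the convergent sequence of networks by a single network whose weights are formal series.

### 4.1 Facts on Transseries

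Let $\mathbb T$ be the ordered field of logarithmic-exponential series in a variable $t>\mathbb R$. Facts (F1)–(F4) are from van den Dries et al. (1997); see also Appendix A of Aschenbrenner et al. (2017). Fact (F5) is the valuation inequality for restricted analytic functions (van den Dries et al., 1994, Section 3).

**(F1)** An element of $\mathbb T$ is a formal sum of monomials with real coefficients. The monomials form an ordered multiplicative group, and the support of a sum contains no infinite increasing sequence. A nonzero element has the sign of the coefficient of its largest, or *leading*, monomial. The field $\mathbb T$ is a directed union of Hahn fields $\mathbb R[[G]]$ over divisible groups $G$ of monomials. Here $\mathbb R[[G]]$ contains all such sums with support in $G$.

**(F2)** Write $f=f^\sharp+c+\iota$, collecting the terms whose monomials are $>1$, $=1$, and $<1$ respectively. Call $f$ *purely large* if $f=f^\sharp$. The monomials are the elements $e^a$ with $a$ purely large, and
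$$
e^f=e^{f^\sharp}e^c\sum_{k\ge0}\iota^k/k! .
$$

**(F3)** With restricted analytic functions evaluated by Taylor series, $\mathbb T$ is an elementary extension of the real field with exponentiation and restricted analytic functions. That is, both satisfy the same first-order sentences with real parameters.

**(F4)** The logarithm-free series form a real closed subfield $\mathbb K\supseteq\mathbb R$, closed under $\exp$ and under restricted analytic functions. Let $V_0$ be its space of purely large elements. The monomials of $\mathbb K$ are the $e^at^r$ with $a\in V_0$ and $r\in\mathbb R$, and each one that is greater than $1$ exceeds a positive real power of $t$. The substitution $t\mapsto e^t$ is an automorphism of the ordered exponential field $\mathbb T$ that fixes $\mathbb R$. Every finite subset of $\mathbb T$ is mapped into $\mathbb K$ by some iterate of this substitution.

**(F5)** For finite $X\subset\mathbb T$, let $\mathbb K\langle X\rangle$ be the smallest real closed subfield that contains $\mathbb K\cup X$ and is closed under restricted analytic functions. The leading monomials of its nonzero elements form a group. Modulo the monomials of $\mathbb K$, this group has rational rank at most $|X|$.

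### 4.2 Lemmas for Proving Proposition 6

Assume the hypothesis of Proposition 6, and let $\phi_\theta$ be the network with the given widths and parameter vector $\theta$. Fix positive reals $\lambda_1,\dots,\lambda_N$ that are linearly independent over $\mathbb Q$, and put
$$
\xi_i=(\log t)^{-\lambda_i},\qquad \xi^\alpha=\xi_1^{\alpha_1}\cdots\xi_N^{\alpha_N}.
$$

**Lemma 10.** *There are a parameter vector $\theta$ over $\mathbb K$ and a real vector $c\in[1,2]^N$ such that, for every $s\in\{\pm1\}^N$, the point $x^s=(s_ic_i\xi_i)_{i\le N}$ satisfies*
$$
\|\phi_\theta(x^s)-\mathrm{ReLU}_N(x^s)\|_\infty\le1/t .
$$

*Proof.* We first work over $\mathbb R$. For $y\in\mathbb R^N$, let $G(\theta,\eta,y)$ be the set of $c\in[1,2]^N$ such that the error of $\phi_\theta$ is at most $\eta$ at all $2^N$ points $(s_ic_iy_i)_i$.

These sets form a definable family in the real exponential field, which is o-minimal (Wilkie, 1996). So there is a number $B$ such that each of them meets each axis-parallel line in at most $B$ intervals or points. Let $C=\{1+j/M:1\le j\le M\}^N$ with $M>2NB$. Replace Lebesgue measure by the uniform measure on $C$, one coordinate at a time. This changes the measure of any set in the family by at most $NB/M$. Hence $C$ meets every member of measure at least $1/2$.

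Given $\eta\in(0,1/2)$, choose $\theta$ so that the error exceeds $\eta$ only on a subset of $[-1,1]^N$ of measure at most $\eta^N/2$. Let $y\in[\eta,1/2]^N$. The $2^N$ maps $c\mapsto(s_ic_iy_i)_i$ have disjoint images in $[-1,1]^N$, and each multiplies volume by at least $\eta^N$. So $G(\theta,\eta,y)$ has measure at least $1/2$. This proves the first-order sentence
$$
\forall\eta\in(0,\tfrac12)\ \ \exists\theta\ \ \forall y\in[\eta,\tfrac12]^N:\quad\bigvee_{c\in C}\ c\in G(\theta,\eta,y).
$$

By (F3) it holds in $\mathbb T$. Take $\eta=1/t$ and a corresponding $\theta$. Move $\theta$ into $\mathbb K$ by an automorphism from (F4), which replaces $\eta$ by some positive $\eta'\le1/t$. Finally take $y=\xi$, which lies in $[\eta',1/2]^N$. ∎

Fix these $\theta$ and $c$, and put $x^+=(c_i\xi_i)_i$. Then
$$
\text{the $i$-th coordinate of }\phi_\theta(x^+)\text{ has leading term }c_i\xi_i. \tag{1}
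$$
Number the hidden neurons $1,\dots,S$, layer by layer. Let $z_j\in\mathbb T$ be the input of neuron $j$ at the point $x^+$, and define
$$
a_j=z_j^\sharp,\qquad V_j=V_0+\mathbb Qa_1+\dots+\mathbb Qa_j,\qquad \nu=\dim_{\mathbb Q}V_S/V_0 .
$$
The number $\nu$ counts the independent exponential scales. We will bound it from both sides.

Call a $\mathbb Q$-space $V\supseteq V_0$ of purely large series *steep* if every nonzero $a\in V$ satisfies $|a|>t^r$ for some real $r>0$. By (F4), $V_0$ is steep. For a steep space $V$, consider the monomials
$$
e^at^r\xi^\alpha,\qquad a\in V,\quad r\in\mathbb R,\quad \alpha\in\mathbb Z^N. \tag{2}
$$
Their logarithms are $a+r\log t-(\lambda\cdot\alpha)\log\log t$. So distinct triples $(a,r,\alpha)$ give distinct monomials, and the monomials are ordered lexicographically by $(a,r,-\lambda\cdot\alpha)$.

Let $\mathcal R(V)$ consist of the elements of $\mathbb T$ whose monomials all have the form (2) with $\alpha\in\mathbb N^N$. This is a ring containing $\mathbb K$ and the $\xi_i$. It is closed under evaluating real power series at its infinitesimal elements.

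If a monomial of $\mathcal R(V)$ is greater than $1$, then either $a>0$, or $a=0$ and $r>0$. In both cases it exceeds a positive power of $t$. Therefore
$$
\text{every $\mathbb Q$-space $V'\supseteq V_0$ of purely large elements of $\mathcal R(V)$ is steep.} \tag{3}
$$

**Lemma 11.** *For $j=1,\dots,S$, the space $V_j$ is steep, and*
$$
z_j\in\mathcal R(V_{j-1}),\qquad V_j\subseteq\mathcal R(V_{j-1}),\qquad e^{2z_j},\ \tanh z_j\in\mathcal R(V_j).
$$

*Proof.* We use induction on $j$. The element $z_j$ is an affine function over $\mathbb K$ of the inputs or of the outputs of earlier neurons. Thus $z_j$ and its truncation $a_j$ lie in $\mathcal R(V_{j-1})$. It follows that $V_j\subseteq\mathcal R(V_{j-1})$, and $V_j$ is steep by (3).

By (F2), $e^{2z_j}\in\mathcal R(V_j)$. The leading monomial of $1+e^{2z_j}$ is $1$ or $e^{2a_j}$, and both are units of this ring. Dividing by the leading term and expanding a geometric series shows that $1+e^{2z_j}$ is a unit. Hence $\tanh z_j=(e^{2z_j}-1)/(e^{2z_j}+1)$ lies in $\mathcal R(V_j)$. ∎

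**Lemma 12.** *We have $N_\ell\ge N$ for every $\ell$, and $\nu\le\sum_\ell(N_\ell-N)$.*

*Proof.* Let $U_\ell$ be the $\mathbb Q$-span of $V_0$ and the $a_j$ belonging to layers $\ell,\dots,D$. Thus $U_1=V_S$ and $U_{D+1}=V_0$.

Fix $\ell$. Start with $F=\mathbb K\langle X\rangle$, where $X$ is the set of outputs of layer $\ell$. Since $e^z=\sqrt{(1+\tanh z)/(1-\tanh z)}$, this field contains $e^{z_j}$ for each neuron $j$ of layer $\ell$.

Now go through the neurons of the later layers in order, enlarging $F$ so that it contains $z_j$ and $e^{z_j}$ for each of them. When neuron $j$ is reached, $F$ contains the outputs of the preceding layer, so it already contains $z_j$. Suppose that
$$
a_j=b+\sum_iq_ia_i,\qquad b\in V_0,\quad q_i\in\mathbb Q,
$$
where $i$ ranges over the neurons of layers $>\ell$ already visited. Then $w=z_j-b-\sum_iq_iz_i$ lies in $F$ and has $w^\sharp=0$. So $w$ is a real number plus an infinitesimal, and $e^w\in F$. Consequently
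$$
e^{z_j}=e^be^w\prod_i(e^{z_i})^{q_i}\in F .
$$
If there is no such relation, add $e^{z_j}$ to the generators. This happens $\dim U_{\ell+1}/V_0$ times, so the final field has at most $N_\ell+\dim U_{\ell+1}/V_0$ generators.

The final field contains the outputs of the network. By (1), its leading monomials include $\xi_1,\dots,\xi_N$. They also include $e^{a_j}$ for all neurons of layers $\ge\ell$. Since the representation (2) is unique, these monomials generate a group of rational rank $N+\dim U_\ell/V_0$ modulo the monomials of $\mathbb K$. Now (F5) gives
$$
\dim U_\ell/U_{\ell+1}\le N_\ell-N .
$$
This proves $N_\ell\ge N$, and summing over $\ell$ proves the bound on $\nu$. ∎

**Lemma 13.** *We have $\nu\ge N$.*

*Proof.* Suppose that $\nu<N$. We will find a sign change of the input that the network cannot detect.

*Step 1: choice of signs.* Consider the leading monomials $e^at^r\xi^\alpha$ of the nonzero elements of $V_S$. Take elements with distinct leading monomials, all having $\alpha\ne0$. They are linearly independent modulo $V_0$, because a nontrivial combination of them is led by one of these monomials, and none of these belongs to $\mathbb K$.

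So at most $\nu<N$ nonzero vectors $\alpha$ occur. Solving at most $\nu$ homogeneous linear equations modulo $2$ in $N$ unknowns, we find $s\in\{\pm1\}^N$ with $s\ne(1,\dots,1)$ such that
$$
s^\alpha=1\quad\text{whenever $e^at^r\xi^\alpha$ is the leading monomial of an element of $V_S$.} \tag{4}
$$

*Step 2: a homomorphism that changes these signs.* Call a $\mathbb Q$-linear map $T:V_j\to\mathbb T$ *admissible* if it is strictly increasing, is the identity on $V_0$, and has a steep image. For such a map define $\tau_T:\mathcal R(V_j)\to\mathcal R(TV_j)$ by
$$
\tau_T\Big(\sum f_{a,r,\alpha}\,e^at^r\xi^\alpha\Big)=\sum f_{a,r,\alpha}\,s^\alpha\,e^{Ta}t^r\xi^\alpha .
$$
By the lexicographic description of (2), the underlying map on monomials is an order-preserving group embedding. It multiplies each monomial by $e^{Ta-a}$, where $Ta-a$ lies in a fixed finite-dimensional $\mathbb Q$-space. So the right-hand side lies in one of the Hahn fields of (F1), and $\tau_T$ is well defined.

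It follows that $\tau_T$ is a ring homomorphism. It respects the decomposition in (F2) and commutes with power series in infinitesimals. It fixes $\mathbb K$ and sends $\xi_i$ to $s_i\xi_i$.

Let $T_0$ be the identity on $V_0$. Given an admissible $T_{j-1}$, let $T_j$ be the restriction of $\tau_{T_{j-1}}$ to $V_j$, which makes sense by Lemma 11. This map is admissible:

- It fixes $V_0\subseteq\mathbb K$.
- Its values are purely large elements of $\mathcal R(T_{j-1}V_{j-1})$, so its image is steep by (3).
- It preserves leading coefficients by (4), so it is strictly increasing.

The map $T_1$ extends $T_0$. If $T_j$ extends $T_{j-1}$, then $\tau_{T_j}$ extends $\tau_{T_{j-1}}$, and hence $T_{j+1}$ extends $T_j$. So $\tau=\tau_{T_S}$ extends all these maps, and
$$
\tau(e^{2a_j})=e^{2T_Sa_j}=e^{2\tau(a_j)}\qquad\text{for all }j .
$$

*Step 3: the contradiction.* By the last identity and (F2), $\tau(e^{2z_j})=e^{2\tau(z_j)}$. Applying $\tau$ to $(e^{2z_j}+1)\tanh z_j=e^{2z_j}-1$ gives $\tau(\tanh z_j)=\tanh\tau(z_j)$.

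Since $\tau$ fixes the parameters and $\tau(x^+)=x^s$, induction over the layers gives
$$
\phi_\theta(x^s)=\tau\big(\phi_\theta(x^+)\big).
$$
Choose $i$ with $s_i=-1$. By (1), the $i$-th coordinate of $\phi_\theta(x^s)$ has leading term $-c_i\xi_i$, so its absolute value exceeds $1/t$. The $i$-th coordinate of $\mathrm{ReLU}_N(x^s)$ is $0$. This contradicts Lemma 10. ∎

### 4.3 Proof of Proposition 6 Based on Lemmas 10–13

*Proof of Proposition 6.* Take $\theta$ and $c$ from Lemma 10 and define $\nu$ as above. Lemma 12 gives $N_\ell\ge N$ for all $\ell$. Lemmas 13 and 12 give $N\le\nu\le\sum_\ell(N_\ell-N)$. ∎

## 5 Proof of Proposition 7

Throughout this section $N\ge2$. The first two lemmas describe operations that need no extra neuron, and the third describes an operation that needs one.

### 5.1 Lemmas for Proving Proposition 7

**Lemma 14.** *Let $p_0,\dots,p_k$ and $p_0',\dots,p_k'$ be two lists of distinct points of $\mathbb R^N$, and let $J_0',\dots,J_k'$ be $N\times N$ matrices with positive determinant. Then some narrow network $\Phi$ satisfies $\Phi(p_j)=p_j'$ and $D\Phi(p_j)=J_j'$ for all $j$.*

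*Proof.* Let $\mathcal M$ be the set of tuples $(y_j,J_j)_{j\le k}$ with distinct $y_j\in\mathbb R^N$ and $\det J_j>0$. It is an open subset of a Euclidean space, and it is connected because $N\ge2$.

A vector field $X$ on $\mathbb R^N$ lifts to the field $\widehat X=(X(y_j),DX(y_j)J_j)_j$ on $\mathcal M$. The flow of $\widehat X$ records the values and Jacobians of the flow of $X$, and lifting preserves Lie brackets. Let $\mathcal X$ consist of all affine fields and all fields that equal $x_1^2\partial_1$ in some linear coordinate system.

Given a point of $\mathcal M$, choose linear coordinates each of which separates the $y_j$. For $i\ne l$ and $m\ge1$,
$$
\begin{aligned}
[x_l\partial_i,\ x_i^2\partial_i]&=2x_lx_i\partial_i,\\
[x_l^2\partial_l,\ x_l^m\partial_i]&=mx_l^{m+1}\partial_i,\\
[x_l^2\partial_l,\ x_l^mx_i\partial_i]&=mx_l^{m+1}x_i\partial_i .
\end{aligned}
$$
So the Lie algebra generated by $\mathcal X$ contains $g(x_l)\partial_i$ and $g(x_l)x_i\partial_i$ for every polynomial $g$. By Hermite interpolation in $x_l$, sums of these fields realize arbitrary values and Jacobians at the $y_j$. Thus the lifts are bracket generating on $\mathcal M$. Since $\mathcal X$ spans a finite-dimensional space, a finite subfamily has the same property.

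The Chow–Rashevskii theorem says that compositions of flows of a bracket-generating family join any two points of a connected manifold (Agrachev and Sachkov, 2004, Theorem 5.9). Start at $(p_j,I)_j$. Each finite sequence of fields from our finite subfamily defines an endpoint map, which is a smooth function of the flow times. These countably many maps cover $\mathcal M$, so by Sard's theorem one of them is a submersion somewhere. Append flows leading from that endpoint to $y^*=(p_j',J_j')_j$. We obtain an endpoint map $E$ that is a submersion at some $\sigma^*$ with $E(\sigma^*)=y^*$.

Flows of affine fields are affine maps. To treat $x_1^2\partial_1$, put $\kappa=-1/\tanh1$, let $g_0$ be the identity, and for $h\ne0$ define
$$
g_h(u)=\frac{\tanh(1+\kappa hu)-\tanh1}{\kappa h\tanh'(1)}=u+hu^2+O(h^2).
$$
This function is smooth in $(h,u)$. Applying it to the first coordinate takes one narrow layer, and that layer acts on $\mathcal M$ as $\mathrm{id}+h\widehat X+O(h^2)$, locally uniformly. Replace each nonaffine flow of duration $\sigma_i$ by $n$ such layers with $h=\sigma_i/n$. By the convergence of Euler's method, the resulting continuous endpoint maps $E_n$ converge to $E$ uniformly near $\sigma^*$.

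Let $\omega$ be a continuous right inverse of $E$ on a small closed ball around $y^*$, with $\omega(y^*)=\sigma^*$. For large $n$, the map $y\mapsto y^*+y-E_n(\omega(y))$ sends the ball into itself. By Brouwer's theorem it has a fixed point $y$, and then $E_n(\omega(y))=y^*$. The corresponding narrow network is $\Phi$. ∎

Let $\Delta_i(\mu)$ be the diagonal matrix with $\mu$ in position $i$ and $1$ in the other diagonal positions. In the next lemma it is essential that the depth does not depend on $\mu$.

**Lemma 15.** *Fix $i\le N$ and $k_0,\dots,k_N\in\mathbb N$. For each $\mu\in(0,1)$ there is a narrow network, of depth independent of $\mu$, that fixes $j\mathbf e_1$ and has Jacobian $\Delta_i(\mu^{k_j})$ there, for $j=0,\dots,N$.*

*Proof.* By composing networks, we may assume that all $k_j\in\{0,1\}$. Since $N\ge2$, there are distinct points $p_0,\dots,p_N$ such that the $i$-th coordinate of $p_j$ is $1-k_j$. Lemma 14 gives narrow networks that take each $j\mathbf e_1$ to $p_j$ and back, with identity Jacobians. They do not depend on $\mu$.

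Between these two networks, apply to coordinate $i$ the single neuron
$$
g(u)=\frac{\tanh(b+wu)-\tanh b}{\tanh(b+w)-\tanh b}.
$$
It fixes $0$ and $1$. With $R=\cosh(b+w)/\cosh b$, we have
$$
g'(0)=\frac{w}{\sinh w}\,R,\qquad g'(1)=\frac{w}{\sinh w}\,\frac1R .
$$
Choose $w>0$ with $w/\sinh w=\sqrt\mu$. As $b$ varies, $R$ takes all values in $(e^{-w},e^w)$, and this interval contains $w/\sinh w$. So we can choose $b$ with $R=\sqrt\mu$. Then $g'(0)=\mu$ and $g'(1)=1$. ∎

**Lemma 16.** *There is a smooth mixed network $\Psi:\mathbb R^N\to\mathbb R^N$, with one hidden layer of width $N+1$ and all others of width $N$, such that $\Psi(j\mathbf e_1)=0$ and $D\Psi(j\mathbf e_1)=I$ for $j=0,\dots,N$.*

*Proof.* Fix $b=(b_0,\dots,b_N)$ with distinct entries in $(0,1)$. Choose a nonzero $c\in\mathbb R^{N+1}$ such that
$$
\psi(u)=\sum_{i=0}^Nc_i\operatorname{artanh}(b_iu)
$$
vanishes at $N$ prescribed points of $(0,1)$. Since $\psi$ is odd, it has at least $2N+1$ zeros in $(-1,1)$.

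The derivative $\psi'(u)=\sum_ic_ib_i/(1-b_i^2u^2)$ is a nonzero rational function whose numerator has degree at most $2N$. By Rolle's theorem, $\psi$ has exactly $2N+1$ zeros in $(-1,1)$, and all are simple. The signs of $\psi'$ at these zeros alternate. So there are $N+1$ zeros $u_0,\dots,u_N$ at which $\psi'$ has the same sign.

Let $B$ be an $(N+1)\times N$ matrix with range $c^\perp$, and let $P$ be an $N\times(N+1)$ matrix with kernel $\mathbb Rb$. Since $\psi(u_j)=0$, there are distinct points $p_j$ with $Bp_j=\operatorname{artanh}(u_jb)$. The layer $\Gamma(x)=P\tanh(Bx)$ satisfies
$$
\Gamma(p_j)=0,\qquad D\Gamma(p_j)=PQ_jB,\qquad Q_j=\operatorname{diag}(1-b_i^2u_j^2)_i .
$$

The maximal minors of $P$ and $B$ that omit index $i$ are $\kappa_1(-1)^ib_i$ and $\kappa_2(-1)^ic_i$, for nonzero constants $\kappa_1,\kappa_2$. The Cauchy–Binet formula gives
$$
\det D\Gamma(p_j)=\kappa_1\kappa_2\,(\det Q_j)\,\psi'(u_j).
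$$
These determinants are nonzero and have the same sign. After negating a row of $P$ if necessary, they are positive. By Lemma 14, some narrow network $\Phi$ sends each $j\mathbf e_1$ to $p_j$ with Jacobian $D\Gamma(p_j)^{-1}$. Take $\Psi=\Gamma\circ\Phi$. ∎

### 5.2 Proof of Proposition 7 Based on Lemmas 14–16

*Proof of Proposition 7.* Fix $A>0$ and $\mu\in(0,1)$, and let $\eta>0$ be small. For $x\in[-A,A]^N$, start with $u=\eta x$. For $i=1,\dots,N$, perform three operations.

1. Apply the network of Lemma 15 with Jacobian $\Delta_i(\mu^j)$ at $j\mathbf e_1$.
2. Put $h_i=H(u_i)$ and replace $u$ by $u+h_i\mathbf e_1$. This takes one layer with $N$ identity neurons and one step neuron.
3. Apply the network of Lemma 15 with Jacobian $\Delta_i(\mu^{N-j})$ at $j\mathbf e_1$.

Finally, apply $\Psi$ from Lemma 16 and divide by $\eta\mu^{N-1}$. The list of widths does not depend on $A$, $\mu$, or $\eta$. Exactly $N+1$ layers have width $N+1$, and the others have width $N$.

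We claim that after round $i$,
$$
u=(h_1+\dots+h_i)\,\mathbf e_1+\eta\,\big(\mu^{N-h_1}x_1,\dots,\mu^{N-h_i}x_i,\ x_{i+1},\dots,x_N\big)+O(\eta^2). \tag{5}
$$
Here and below, the implied constants do not depend on $x$ or $\eta$.

The claim holds for $i=0$. Assume that it holds after round $i-1$, and put $j=h_1+\dots+h_{i-1}$. By Taylor's theorem, operation 1 multiplies the $i$-th coordinate of the displacement from $j\mathbf e_1$ by $\mu^j$ and preserves its other coordinates, up to $O(\eta^2)$. Operation 2 moves the base point to $(j+h_i)\mathbf e_1$. Operation 3 then contributes the factor $\mu^{N-j-h_i}$. The product of the two factors is $\mu^{N-h_i}$, which proves (5).

The base point $j\mathbf e_1$ has $i$-th coordinate $0$, since $j=0$ when $i=1$. So the step neuron of round $i$ reads $\eta\mu^jx_i+O(\eta^2)$. Therefore $h_i=H(x_i)$ unless $|x_i|=O(\eta)$.

By (5) and Lemma 16, the $i$-th output is $\mu^{1-h_i}x_i+O(\eta)$. In every case this differs from $\mathrm{ReLU}(x_i)$ by at most $\mu A+O(\eta)$. Choose first $\mu$ and then $\eta$ small. ∎

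## 6 Proofs of Propositions 8 and 9

*Proof of Proposition 8.* As $K\to\infty$, we have $K\tanh(u/K)\to u$ uniformly on bounded sets. This proves the statement about smooth networks. In addition,
$$
\tfrac12\big(1+\tanh(Ku+\sqrt K)\big)\to H(u)\qquad\text{for every }u\in\mathbb R .
$$
The two approximants are bounded in absolute value by $|u|$ and by $1$ respectively.

Make these replacements one layer at a time, starting with the last layer. At each stage the later layers are continuous, and the inputs of the current layer are bounded on $[-A,A]^d$. So the network output converges pointwise and boundedly as $K\to\infty$, and hence in $L^p$. For a network of depth $D$, choose $K$ at each stage so that the output changes by less than $\varepsilon/D$ in $L^p$. ∎

*Proof of Proposition 9.* Fix $A,\varepsilon>0$ and let $x\in[-A,A]$.

(i) By Proposition 8 we may use an identity neuron. Let the first layer compute $x$ and $h=a(\tanh(Kx)-1)$, and let the second compute
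$$
\frac{\tanh(h+\eta x)-\tanh h}{\eta}.
$$
As $\eta\to0$, this converges uniformly to $x\operatorname{sech}^2h$. For $|x|\le\varepsilon$, that limit is within $\varepsilon$ of $\mathrm{ReLU}(x)$. As $K\to\infty$, the factor $\operatorname{sech}^2h$ tends uniformly to $1$ on $x\ge\varepsilon$ and to $\operatorname{sech}^2(2a)$ on $x\le-\varepsilon$. Choose $a$ large, then $K$ large, and then $\eta$ small.

(ii) The function $\psi=(c-\varrho)/\kappa$ is nonincreasing and satisfies $u\psi(u)\to1$ as $u\to\infty$. So it is positive everywhere. Consider the network of width $1$ and depth $2$ given by
$$
y=K\psi(Kx),\qquad \phi(x)=M\psi(My).
$$
For fixed $K$ we have $y\ge K\psi(KA)>0$, so $\phi(x)\to1/y$ uniformly as $M\to\infty$.

Choose $R>0$ such that $|1/(u\psi(u))-1|\le\varepsilon$ for $u\ge R$. If $Kx\ge R$, then $|1/y-x|\le\varepsilon A$. If $Kx<R$, then $0<1/y\le1/(K\psi(R))$ and $0\le\mathrm{ReLU}(x)\le R/K$. So $1/y\to\mathrm{ReLU}(x)$ uniformly as $K\to\infty$.

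(iii) By the definition of $\mathscr A$ in Zhang et al. (2024), one of two cases holds.

- The function $\varrho$ has a finite nonzero one-sided derivative $\kappa$ at some point $x_0$. This covers their classes $\mathscr A_{1,0}$, $\mathscr A_{1,1}$, and $\mathscr A_3$.
- The ratio $\varrho(u)/u$ has a finite nonzero limit $\kappa$ at $+\infty$ or at $-\infty$. This covers their class $\mathscr A_2$.

Put $y=x+2A\in[A,3A]$. In the first case, $(\varrho(x_0+ry)-\varrho(x_0))/(\kappa r)\to y$ uniformly as $r\to0$ from the appropriate side. In the second case, $\varrho(ry)/(\kappa r)\to y$ uniformly as $r$ tends to the appropriate infinity. Subtracting $2A$ gives the identity. ∎
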